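# Recovery of neuronal sequences from pairwise biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-count matrix of a neuronal sequence records how often each neuron fires before each other neuron. Roth's results show that this matrix determines a pure sequence, in which each active neuron fires in one uninterrupted burst, but that it does not determine every sequence. We ask how far recovery extends beyond pure sequences. Let $R_n(\ell)$ be the largest number of bursts in a sequence of at most $\ell$ spikes on $n$ neurons that is determined by its spike counts and bias-count matrix.

For three neurons we prove that $R_3(\ell)=\log\log\ell/\log\psi+O(1)$, where $\psi\approx1.4656$ is the real root of $\psi^3=\psi^2+1$ (Theorem 3.1). Larger populations obey a different law: for each fixed $n\ge14$, we have $R_n(\ell)=\exp(\Theta(\sqrt{\log\log\ell}))$. The upper bound holds for every fixed $n$ (Theorem 4.1), and the lower bound comes from an explicit family of nested sequences (Theorem 4.2). The ratio of the constants in the two exponents tends to $1$ as $n$ grows. The order of growth for $4\le n\le13$ is left open.

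## 1 Sequential information in bias matrices

### 1.1 Neuronal sequences

When a rat runs along a track, place cells in its hippocampus fire in succession, and similar successions appear on a much shorter timescale during sharp-wave ripples [1]. To compare such events, Roth [2] discards the spike times and counts, for each ordered pair of neurons, the pairs of spikes that occur in that order. These numbers form the bias-count matrix.

Some sequences lose nothing in this reduction. A sequence is *pure* if the spikes of each neuron are consecutive. The matrix detects purity and yields the spike counts [2, §2.3], and it gives the order of the neurons in a pure sequence [2, §3.1]. Other sequences cannot be recovered: $1221$ and $2112$ have the same matrix.

We measure distance from purity by the number of *bursts*, meaning maximal stretches of spikes from a single neuron. A pure sequence on $n$ neurons has at most $n$ bursts. Our subject is the number of bursts that a recoverable sequence can have.

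### 1.2 Sequences with equal biases

Roth [2, §3.2] raises the problem of describing the sequences that share a bias matrix. He shows that exchanging a segment $ij$ with a disjoint segment $ji$ preserves the matrix, and that such exchanges do not account for all coincidences.

In combinatorics on words, equality of spike counts and bias counts is the *2-binomial equivalence* of Rigo and Salimov [3]. The closest work to ours is that of Lejeune, Rigo and Rosenfeld [4, §5.1]. They prove that a word cycling through three letters is alone in its class when its burst lengths grow fast enough. Suitable doubly exponential lengths suffice, so their examples give $R_3(\ell)=\Omega(\log\log\ell)$. The cyclic form of our example in Section 3.2 is theirs. We know of no earlier matching upper bound, and of no examples with more than order $\log\log\ell$ bursts over any fixed alphabet.

### 1.3 Summary of paper

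Section 2 introduces rigid sequences and two ways of comparing sequences with equal biases. Section 3 determines $R_3(\ell)$ up to an additive constant. Section 4 shows that, for fixed $n\ge14$ and $\ell\to\infty$,
$$
\sqrt{2\log\kappa_n}-o(1)\ \le\ \frac{\log R_n(\ell)}{\sqrt{\log\log\ell}}\ \le\ \sqrt{2\log(n+1)}+o(1),
$$
where $\kappa_n>1$ is explicit and $\kappa_n\ge\lfloor n/6\rfloor-1$. For these $n$, the number of bursts can therefore outgrow every power of $\log\log\ell$, although it stays below every positive power of $\log\ell$. All logarithms are natural.

## 2 Twins of sequences

### 2.1 Bursts and rigidity

A *sequence* $\mathbf s=s_1\cdots s_\ell$ is a finite list of neurons from $[n]$, and its entries are *spikes*. We write $c_i(\mathbf s)$ for the number of spikes of $i$, and $c_{ij}(\mathbf s)$ for the number of pairs $k<k'$ with $s_k=i$ and $s_{k'}=j$. A *segment* is a list of consecutive spikes. A *burst* is a maximal segment containing only one neuron.

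**Definition 2.1.** A *twin* of $\mathbf s$ is a sequence $\mathbf s'\ne\mathbf s$ with $c_i(\mathbf s')=c_i(\mathbf s)$ and $c_{ij}(\mathbf s')=c_{ij}(\mathbf s)$ for all $i,j$. A sequence with no twin is *rigid*. We let $R_n(\ell)$ be the largest number of bursts in a rigid sequence on $[n]$ of length at most $\ell$.

For sequences of length at least two, the condition on spike counts is redundant, since $c_{ii}=\binom{c_i}{2}$ and $c_{ij}+c_{ji}=c_ic_j$ for $i\ne j$.

**Example 2.2.** The sequence $1212$ is rigid, because no other arrangement of its spikes has $c_{12}=3$. A sequence on two neurons with five or more bursts contains disjoint segments $12$ and $21$, and Roth's exchange gives it a twin. Hence $R_2(\ell)=4$ for $\ell\ge4$.

**Lemma 2.3.** *The reverse of a rigid sequence is rigid, as is each of its segments.*

*Proof.* Reversal exchanges $c_{ij}$ with $c_{ji}$. Replacing a segment by one of its twins changes none of the counts of the whole sequence. ∎

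### 2.2 Moving spikes

Fix a neuron $i$. The spikes of the other neurons cut a sequence into *gaps*, and different bursts of $i$ occupy different gaps. When a spike of $i$ is moved, its *displacement* is the vector in $\mathbb Z^{n-1}$ that counts the spikes of each other neuron it passes. The sign is positive for a move to the right and negative for a move to the left.

**Lemma 2.4.** *Move some spikes of one neuron so that their displacements sum to zero and the number of its spikes in some gap changes. The result is a twin.*

*Proof.* For $j\ne i$, the $j$-th coordinate of the sum is added to $c_{ji}$ and subtracted from $c_{ij}$. All other counts are unaffected. The change in a gap shows that the sequence is new. ∎

The pigeonhole argument behind Siegel's lemma supplies such moves whenever many long bursts lie close together.

**Lemma 2.5.** *Let $H\ge2$ and $D,m\ge1$ be integers. Suppose that a rigid sequence on $[n]$ contains $2m$ distinct bursts of one neuron, each of length at least $H-1$. Suppose also that they can be grouped into $m$ pairs with at most $D$ spikes between the two bursts of each pair. Then*
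$$H^m\le(mHD)^{n-1}.$$

*Proof.* Let $v_r\in\{0,\dots,D\}^{n-1}$ be the displacement from the left burst of pair $r$ to its right burst. The sums $\sum_r\lambda_rv_r$ with $\lambda\in\{0,\dots,H-1\}^m$ take at most $(mHD)^{n-1}$ values.

If the inequality fails, two of these sums coincide. Then $\sum_r\mu_rv_r=0$ for integers $\mu_r$, not all zero, with $|\mu_r|\le H-1$. Transfer $|\mu_r|$ spikes between the bursts of pair $r$, in the direction given by the sign of $\mu_r$. Lemma 2.4 gives a twin. ∎

### 2.3 Inversions

To prove rigidity we must control every possible twin. Given a twin $\mathbf s'$ of $\mathbf s$, identify the $r$-th spike of each neuron in $\mathbf s$ with its $r$-th spike in $\mathbf s'$. Spikes of the same neuron thus keep their order.

**Definition 2.6.** An *inversion* is a pair of spikes $(y,z)$ such that $y$ precedes $z$ in $\mathbf s$ and follows $z$ in $\mathbf s'$. Its *type* is $(i,j)$ if $y$ is a spike of $i$ and $z$ is a spike of $j$. We write $I(i,j)$ for the number of inversions of type $(i,j)$.

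**Lemma 2.7.** *For any twin, the following hold.*

1. *There is at least one inversion.*
2. *$I(i,j)=I(j,i)$ for all $i,j$.*
3. *If $(y,z)$ is an inversion, then every spike between $y$ and $z$ in $\mathbf s$ is inverted with $y$ or with $z$.*

*Proof.* The first statement holds because $\mathbf s'\ne\mathbf s$. The second follows from $c_{ij}(\mathbf s')=c_{ij}(\mathbf s)-I(i,j)+I(j,i)$. For the third, a spike inverted with neither would follow $y$ and precede $z$ in $\mathbf s'$, which is impossible. ∎

## 3 Three neurons

Let $\psi$ be the real root of $\psi^3=\psi^2+1$.

**Theorem 3.1.** *As $\ell\to\infty$,*
$$R_3(\ell)=\frac{\log\log\ell}{\log\psi}+O(1).$$

Throughout this section, the bursts of a sequence are numbered $1,\dots,m$ and have lengths $x_1,\dots,x_m$. A sequence on $[3]$ is *cyclic* if any three consecutive bursts belong to three different neurons. The neuron of burst $t$ then depends only on $t$ modulo $3$.

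### 3.1 The growth of bursts

Two lemmas describe the shape of a rigid sequence with many bursts.

**Lemma 3.2.** *A rigid sequence on $[3]$ with at least $26$ bursts is cyclic.*

*Proof.* Let $i\ne j$. An occurrence of the segment $ji$ overlaps at most two occurrences of $ij$. So if $ij$ occurs three times, Roth's exchange shows that $ji$ cannot occur.

There are at least $25$ boundaries between bursts, so some segment, say $12$, occurs at least five times. Then $21$ is absent, and $23$ occurs at least four times. Hence $32$ is absent, and $31$ occurs at least three times. Hence $13$ is absent as well. ∎

**Lemma 3.3.** *A rigid cyclic sequence with $m\ge26$ bursts, reversed if necessary, satisfies $x_t<x_{t+3}$ for $5\le t\le m-4$.*

*Proof.* Let $t,u\in\{2,\dots,m-2\}$ be distinct and congruent modulo $3$, with $t\ne u+3$. We claim that
$$x_t\le x_u\quad\Longrightarrow\quad x_{t+1}<x_{u+1}.\tag{1}$$

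Suppose instead that $x_t\le x_u$ and $x_{u+1}\le x_{t+1}$. Bursts $t-1$ and $u+2$ are distinct and belong to the same neuron. Move a spike of burst $t-1$ to the right, past burst $t$ and $x_{u+1}$ spikes of burst $t+1$. Move a spike of burst $u+2$ to the left, past burst $u+1$ and $x_t$ spikes of burst $u$. The displacements cancel, and the gap of burst $t-1$ loses a spike. Lemma 2.4 contradicts rigidity, proving (1).

Applying (1) to $(t,t+6)$ and to $(t+6,t)$ shows that the differences $x_{t+6}-x_t$, for $2\le t\le m-7$, are nonzero and have a common sign. After reversal if necessary, $x_2<x_8$. Thus $x_2<x_5$ or $x_5<x_8$. Repeated use of (1) with $u=t+3$ finishes the argument. ∎

*Proof of the upper bound in Theorem 3.1.* Take a rigid sequence of length at most $\ell$ with at least $26$ bursts, oriented as in Lemma 3.3. Delete its first thirteen bursts and its last burst, and renumber. The result is rigid and cyclic, all its bursts have length at least $4$, and $x_t<x_{t+3}$ whenever both are defined.

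For $1\le t\le m-3$, put $p_t=\lceil x_{t+3}/x_t\rceil$, and call $t$ *slow* if $p_t<x_{t+2}$. We first show:
$$\text{if }t\le m-4\text{ is slow, then }p_{t+1}\le p_t\text{ and }t+1\text{ is slow.}\tag{2}$$

Let $t$ be slow, and suppose that $x_{t+4}\ge p_tx_{t+1}$. Burst $t+2$ has at least $p_t+1$ spikes. Move one of them to the right, past burst $t+3$ and $p_tx_{t+1}$ spikes of burst $t+4$. Move $p_t$ others to the left, past burst $t+1$ and into burst $t$, choosing their depths in burst $t$ to sum to $x_{t+3}$. This is possible because $p_tx_t\ge x_{t+3}$. The displacements cancel, contrary to rigidity. Therefore $x_{t+4}<p_tx_{t+1}$, and $p_{t+1}\le p_t<x_{t+3}$. This proves (2).

Let $T$ be the first slow index, or $m-2$ if there is none. For $t<T$,
$$x_{t+3}>(x_{t+2}-1)x_t\ge\tfrac12x_{t+2}x_t.$$
Thus $\log(x_{t+3}/2)\ge\log(x_{t+2}/2)+\log(x_t/2)$. By induction, $\log(x_t/2)\ge\psi^{t-3}\log2$ for $t\le T+2$. Since $x_t\le\ell$,
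$$T\le\frac{\log\log\ell}{\log\psi}+O(1).$$

It remains to bound $m-T$. Set $K=10^8$ and $u=T+3K$, and suppose that $m\ge u+29$. Put $p=p_u\ge2$ and $Y=\max(x_u,x_{u+1},x_{u+2})$. By (2), the numbers $p_t$ are nonincreasing from $T$ onward. In particular, $x_{t+3}>(p-1)x_t$ for $T\le t<u$, so
$$Y\ge\max\{K,(p-1)^K\}.$$

The thirty bursts $u,\dots,u+29$ have lengths at most $Yp^9$. Ten of them belong to a neuron attaining $Y$, and those ten have lengths at least $Y$. Pair them consecutively. Lemma 2.5, with $H=Y$ and $D=2Yp^9$, gives $Y^5\le(10Y^2p^9)^2$, or $Y\le100p^{18}$.

If $p=2$, this contradicts $Y\ge K$. If $p\ge3$, it contradicts $Y\ge(p-1)^K\ge p^{K/2}$. Hence $m<T+3K+29$. ∎

### 3.2 An optimal cyclic sequence

The preceding proof forces $x_{t+3}$ to be at least about $x_{t+2}x_t$, apart from boundedly many bursts. Growth at this rate is also sufficient.

**Proposition 3.4.** *Set $x_t=1$ for $t\le0$ and $x_t=20x_{t-1}x_{t-3}$ for $t\ge1$. For every $m$, the cyclic sequence $1^{x_1}2^{x_2}3^{x_3}1^{x_4}\cdots$ with $m$ bursts is rigid.*

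*Proof.* Suppose that $\mathbf s'$ is a twin. Call the types $(2,1)$, $(3,2)$ and $(1,3)$ *backward*. By Lemma 2.7, a backward inversion exists. Let $t$ be the last burst that contains the second spike of a backward inversion. Then $t\ge3$, and all backward inversions lie within the first $t$ bursts.

Rename the neurons cyclically so that bursts $t-2$, $t-1$, $t$ belong to neurons $1$, $2$, $3$. Call these bursts $U_1,U_2,U_3$, and call the spikes before them in $\mathbf s$ *early*. Neurons $1,2,3$ have at most $2x_{t-5}$, $2x_{t-4}$, $2x_{t-3}$ early spikes, respectively. Neuron $1$ has at most $2x_{t-2}$ spikes in the first $t$ bursts. Therefore
$$I(1,2)=I(2,1)\le4x_{t-4}x_{t-2}=\tfrac15x_{t-1}.\tag{3}$$

Let $y$ be the last spike of $U_1$, and let $z$ be the last spike of the first half of $U_1$. In $\mathbf s'$, let $g$ be the number of spikes of $U_3$ before $y$, and let $f$ be the number of early spikes of neuron $3$ after $z$. The choice of $t$ gives $g\ge1$. Consequently, all early spikes of neuron $3$ precede $y$ in $\mathbf s'$.

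By (3), at most $x_{t-1}/5$ spikes of $U_2$ precede $y$ in $\mathbf s'$. Hence
$$I(2,3)\ge\tfrac45gx_{t-1}.$$

An inversion of type $(3,2)$ begins with an early spike. There are three cases.

- Its second spike is early. There are at most $4x_{t-3}x_{t-4}$ such inversions.
- Its second spike is in $U_2$, and its first spike follows $z$ in $\mathbf s'$. The second spike precedes $y$ in $\mathbf s'$, so there are at most $fx_{t-1}/5$ such inversions.
- Its second spike is in $U_2$, and its first spike precedes $z$ in $\mathbf s'$. The second spike is then inverted with at least half of $U_1$. By (3), at most $8x_{t-4}$ spikes of $U_2$ have this property. There are at most $16x_{t-3}x_{t-4}$ such inversions.

Since $20x_{t-3}x_{t-4}\le x_{t-1}/5$, we obtain $I(3,2)\le(f+1)x_{t-1}/5$. Thus $4g\le f+1$, and so $f\ge3g$. Each of the $f$ spikes is inverted with the first half of $U_1$, giving
$$I(3,1)\ge\tfrac32gx_{t-2}.$$

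Finally, consider inversions of type $(1,3)$. At most $4x_{t-5}x_{t-3}=x_{t-2}/5$ of them have an early second spike. In each of the others, the second spike is one of the $g$ spikes of $U_3$. That spike follows $z$ in $\mathbf s'$, because $f\ge1$, so the first spike lies in the second half of $U_1$. Hence
$$I(1,3)\le\tfrac15x_{t-2}+\tfrac12gx_{t-2}<I(3,1),$$
contradicting Lemma 2.7. ∎

*Proof of the lower bound in Theorem 3.1.* The numbers $a_t=\log(20x_t)$ satisfy $a_t=a_{t-1}+a_{t-3}$, so $a_m=O(\psi^m)$. The sequence of Proposition 3.4 has $m$ bursts and length at most $2x_m=\exp(O(\psi^m))$. ∎

## 4 Many neurons

### 4.1 Scales of bursts

On three neurons, rigidity forces the burst lengths of each neuron to be essentially monotone. In general we only know that long bursts cannot be too crowded. Applying this restriction at many scales gives the following bound.

**Theorem 4.1.** *For each fixed $n\ge2$, as $\ell\to\infty$,*
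$$\log R_n(\ell)\le(1+o(1))\sqrt{2\log(n+1)\,\log\log\ell}.$$

*Proof.* Put $q=n+1$, and let $h$ be the least positive integer with $2^{q^{h(h+1)/2}}>\ell+1$. Then
$$h=\sqrt{2\log\log\ell/\log q}+O(1).$$
It suffices to show that $R_n(\ell)<N:=q^h(8n^2h+1)$ for large $\ell$. Otherwise Lemma 2.3 gives a rigid sequence of length at most $\ell$ with exactly $N$ bursts.

Define $H_0=2$ and $H_{k+1}=H_k^{\,q^{h-k}}$ for $0\le k<h$. For large $\ell$ we have $N\le H_1$. Let $T_k$ be one more than the number of bursts of length at least $H_k-1$. Then $T_0=N+1$ and $T_h=1$.

Fix $k<h$. The bursts of length at least $H_{k+1}-1$ cut the rest of the sequence into at most $T_{k+1}$ segments. Each segment has at most $NH_{k+1}\le H_{k+1}^2$ spikes. Within each segment, pair off bursts of length at least $H_k-1$ that belong to the same neuron, leaving at most $n$ such bursts unpaired.

If neuron $i$ receives $m_i\ge1$ pairs in total, Lemma 2.5 gives
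$$H_k^{m_i}\le(m_iH_kH_{k+1}^2)^{n-1}\le H_{k+1}^{4n}.$$
Thus $m_i\le4nq^{h-k}$. Counting the cutting bursts, the unpaired bursts and the paired bursts, we find
$$T_k\le qT_{k+1}+8n^2q^{h-k}.$$
Iteration gives $T_0\le q^h+8n^2hq^h=N$, a contradiction. ∎

### 4.2 Nested sequences

For $n=3$, Theorem 4.1 is far from sharp. With enough neurons, however, it has the right form. For $n\ge14$, let $\kappa_n$ be the largest value of $(b_0b_1b_2)^{1/3}$ over positive integers satisfying
$$2(b_0+b_1+b_2+3)\le n.$$
Then $\kappa_n\ge2^{1/3}$ and $\kappa_n\ge\lfloor n/6\rfloor-1$.

**Theorem 4.2.** *For each fixed $n\ge14$, as $\ell\to\infty$,*
$$\log R_n(\ell)\ge\sqrt{2\log\kappa_n\,\log\log\ell}-O_n(1).$$

We first construct the sequences and then prove that they are rigid.

Fix $b_0,b_1,b_2$ attaining $\kappa_n$. Choose three disjoint *groups* of neurons, where group $k$ consists of $b_k+1$ disjoint ordered pairs $(i,i')$ called *colors*. The indices of the groups and of the numbers $b_k$ are read modulo $3$. A *block* of color $(i,i')$ and weight $x$ is the sequence $i^x(i')^x$.

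For $d\ge3$, take an ordered tree whose root has level $d$ and in which each node of level $k\ge2$ has $b_k$ children of level $k-1$. The nodes of level $1$ are leaves. Each node will receive a positive integer weight.

**Definition 4.3.** For a node $v$ of level $k$ with children $v_1,\dots,v_{b_k}$, put
$$W(v)=B_0\,W(v_1)\,B_1\cdots W(v_{b_k})\,B_{b_k}.$$
Here $B_0,\dots,B_{b_k}$ are blocks with the weight of $v$ and with the colors of group $k$ in a fixed order. At a leaf, the terms $W(v_r)$ are omitted. These blocks and their spikes have *level* $k$. The *nested sequence* of depth $d$ is $\mathbf s=W(\text{root})$.

**Example 4.4.** With $(b_0,b_1,b_2)=(2,1,1)$ and $d=3$, the levels of the successive blocks are
$$3,\ 2,1,1,2,\ 3,\ 2,1,1,2,\ 3.$$
This sequence has $22$ bursts on $14$ neurons.

We now choose the weights. Let $M_k$ be the number of nodes of level $k$, let $N$ be the number of bursts of $\mathbf s$, and put $\Lambda=60nN$. These numbers depend only on the tree. Let $S_k$ be the total number of spikes of level at most $k$, with $S_k=0$ for $k\le0$. Set $X_0=1$, and for $k=1,\dots,d$ in turn, define
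$$P_k=\Lambda^{d+2}(S_{k-1}+1)^2,\qquad X_k=P_k^{M_k+1}.$$
Give the $r$-th node of level $k$ the weight
$$X_k+P_k^{\,r}\qquad(1\le r\le M_k).$$
The $X_k$ increase, and the weights of level $k$ lie in $[X_k,2X_k]$. Hence $S_k\le2NX_k$.

The common term $X_k$ makes the weights of a level comparable. The terms $P_k^r$ will let a single bias count detect movement across each block of that level separately.

### 4.3 Rigidity of nested sequences

We begin with one block. Let $\mathbf s'$ be a twin of $\mathbf s$, let $B$ be a block of color $(i,i')$ and weight $x$, and let $z$ be a spike of another color. Let $p$ and $q$ count the spikes of $B$ belonging to $i$ and to $i'$, respectively, that precede $z$ in $\mathbf s'$. Define
$$
\theta=\begin{cases}1,&B\text{ precedes }z\text{ in }\mathbf s,\\0,&\text{otherwise,}\end{cases}
\qquad
\theta'=\begin{cases}1,&p+q>x,\\0,&\text{otherwise,}\end{cases}
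$$
and put $e=|p+q-2x\theta'|=\min(p+q,\,2x-p-q)$.

Thus $\theta'$ names the end of $B$ nearer to $z$ in $\mathbf s'$, and $e$ is the distance from that end. The spike $z$ is inverted with exactly $|p+q-2x\theta|$ spikes of $B$. If this number is less than $x$, then $\theta'=\theta$.

**Lemma 4.5.** *If $J$ is the number of inversions with both spikes in $B$, then*
$$e-2(p-q)\le4J/x.$$

*Proof.* In $\mathbf s'$, the $q$ spikes of $i'$ before $z$ are inverted with the $x-p$ spikes of $i$ after $z$. So $q(x-p)\le J$, and
$$xe\le(p+q)(2x-p-q)\le2x(p+q)-4pq=2x(p-q)+4q(x-p)\le2x(p-q)+4J.\qquad∎$$

**Proposition 4.6.** *With the weights above, the nested sequence is rigid.*

*Proof.* Suppose that $\mathbf s'$ is a twin. Let $E_k$ be the number of inversions with one spike in group $k$ and the other in group $k-1$, at any levels. Note that $E_k$ depends only on $k$ modulo $3$. We prove by downward induction on $k=d,\dots,1$ that
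$$E_k\le\Lambda^{d+2-k}S_{k-3}X_{k-1}.\tag{4}$$
Each pass through the three groups thus improves the bounds on the same three numbers. By the definition of $P_k$, inequality (4) implies $E_k<X_k$.

Fix $k$, assume (4) at all larger indices up to $d$, and write $\sigma=S_{k-3}$. A block of group $k$ either has level $k$, is *low* (level at most $k-3$), or is *high* (level at least $k+3$). We use two features of Definition 4.3.

- (a) Every spike of level at most $k$ lies in $W(v)$ for a node $v$ of level $k$. If $k<d$, then $W(v)$ has a block of level $k+1$ immediately on each side.
- (b) Between any two distinct high blocks lies a block of group $k+1$ and level at least $k+1$. Indeed, if the earlier block has level $l$, it is followed either by a block of level $l+1$, or by blocks of levels $l-1$ and $l-2$.

*Step 1: inversions within a color.* Fix a color $(i,i')$ of group $k$. No inversion between two spikes of group $k$ can enclose a block of group $k+1$ and level at least $k+1$. Otherwise Lemma 2.7(3) would give $E_{k+1}\ge2X_{k+1}$, contrary to the induction hypothesis.

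An inversion of type $(i',i)$ joins two different blocks. By (a) and (b), both lie in one $W(v)$ with $v$ of level $k$. That segment has only one level-$k$ block of this color, so at least one of the two spikes is low. There are at most $\sigma$ low spikes, and each has at most $2X_k+\sigma\le3X_k$ possible partners. Therefore
$$I(i,i')=I(i',i)\le3\sigma X_k.$$

For a block $B$ of this color, let $x_B$ be its weight and $J_B$ its number of internal inversions. We have $\sum_BJ_B\le3\sigma X_k$. For low blocks we also use $J_B\le x_B^2$ and $\sum_{B\text{ low}}2x_B\le\sigma$. If high blocks exist, their weights are at least $X_{k+3}>12\sigma X_k$. It follows that
$$\sum_{B\text{ not high}}\frac{4J_B}{x_B}\le14\sigma,\qquad\frac{4J_B}{x_B}<1\ \text{ for high }B.\tag{5}$$

*Step 2: the spikes involved.* Let $Z$ be the set of spikes of group $k-1$ that are inverted with some spike of group $k$ and level at most $k$. At most $S_{k-1}$ members of $Z$ have level at most $k-1$.

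Any other $z\in Z$ has level at least $k+2$. By (a), a block of level $k+1$ lies between $z$ and its partner in the inversion. This block has at least $2X_{k+1}$ spikes. Fewer than $X_{k+1}$ of them are inverted with the partner, because $E_{k+1}<X_{k+1}$. By Lemma 2.7(3), at least $X_{k+1}$ of them are inverted with $z$.

Since $z$ belongs to group $k+2$, there are at most $E_{k+2}/X_{k+1}\le\Lambda^{d-k}S_{k-1}$ such spikes. Thus
$$|Z|\le2\Lambda^{d-k}S_{k-1},\qquad\text{and so}\qquad\max(|Z|,\,15\sigma|Z|)<P_k.\tag{6}$$

*Step 3: spikes stay near the ends of blocks.* Fix a neuron $j$ of group $k-1$, and let $Z_j$ be the set of its spikes in $Z$. In the sums below, $z$ ranges over all spikes of $j$, and $B$ ranges over all blocks of color $(i,i')$. Since $c_{ij}$ and $c_{i'j}$ are the same in $\mathbf s'$ as in $\mathbf s$,
$$\sum_{z,B}p=\sum_{z,B}x_B\theta=\sum_{z,B}q.\tag{7}$$
In particular, $\sum e=\sum(e-2(p-q))$.

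If $B$ is high, then $e-2(p-q)$ is an integer less than $1$, by Lemma 4.5 and (5). It is therefore nonpositive. If $B$ is not high and $z\notin Z_j$, this term is zero. Lemma 4.5 and (5) bound the remaining terms, giving
$$\sum_{z,B}e\le14\sigma|Z_j|.\tag{8}$$

*Step 4: spikes stay at the correct ends.* By (7) and (8),
$$\Big|\sum_{z,B}2x_B(\theta'-\theta)\Big|\le14\sigma|Z_j|.$$
For high $B$ we have $\theta'=\theta$, because $E_k=E_{k+3}<X_{k+3}\le x_B$. For other $B$ we have $\theta'=\theta$ unless $z\in Z_j$. The low blocks therefore contribute at most $\sigma|Z_j|$ in absolute value.

Let $\delta_r=\sum_z(\theta'-\theta)$ for the block belonging to the $r$-th node of level $k$. By (6), $|\delta_r|\le|Z_j|<P_k$ and
$$\Big|2\sum_{r=1}^{M_k}\delta_r\big(P_k^{M_k+1}+P_k^{\,r}\big)\Big|\le15\sigma|Z_j|<P_k.$$
The sum is a multiple of $P_k$, so it vanishes. If some $\delta_r$ were nonzero, the one of least index would be divisible by $P_k$, which is impossible. Hence every $\delta_r$ is zero.

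For a fixed block, both $\theta$ and $\theta'$ are nondecreasing $0$–$1$ functions along the spikes of $j$. Equality of their sums makes them equal. Thus $\theta'=\theta$ for every block of level at least $k$, and $z$ is inverted with exactly $e$ spikes of such a block.

The low blocks account for at most $\sigma|Z_j|$ further inversions. By (8), there are at most $15\sigma|Z_j|$ inversions between $j$ and the color $(i,i')$. Summing over $j$ and over the colors of group $k$ gives
$$E_k\le15n\sigma|Z|\le30n\Lambda^{d-k}\sigma S_{k-1}\le\Lambda^{d+1-k}\sigma X_{k-1}.$$
This proves (4).

*Step 5: conclusion.* Taking $k=3,2,1$ in (4) shows that no inversion joins two different groups. By Lemma 2.7(3), every inversion then lies in a segment drawn from a single group. Such a segment is contained in one block or in $W(v)$ for one leaf $v$.

All these segments list the neurons of a group in the same fixed order. So for every pair of neurons $i,j$, at least one of $I(i,j)$ and $I(j,i)$ is zero. By Lemma 2.7(2), both are zero. There are thus no inversions, contradicting Lemma 2.7(1). ∎

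It remains to compare the length of a nested sequence with its number of bursts.

*Proof of Theorem 4.2.* We have $\log M_k=(d-k)\log\kappa_n+O_n(1)$ and $M_1\le N\le ndM_1$. Hence $\log\Lambda=O_n(d)$.

For $k\ge2$, the bounds $S_{k-1}\le2NX_{k-1}$ and $X_{k-1}\ge\Lambda^{2d+4}$ give
$$P_k\le\Lambda^{d+4}X_{k-1}^2\le X_{k-1}^3.$$
Thus $\log X_k\le6M_k\log X_{k-1}$. Also $\log X_1\le2M_1(d+2)\log\Lambda$. The length $S_d\le2NX_d$ of the nested sequence therefore satisfies
$$\log\log S_d\le\sum_{k=1}^d\log M_k+O_n(d)=\tfrac12d^2\log\kappa_n+O_n(d).$$

For large $\ell$, we can consequently choose $d=\sqrt{2\log\log\ell/\log\kappa_n}-O_n(1)$ with $S_d\le\ell$. By Proposition 4.6,
$$\log R_n(\ell)\ge\log M_1\ge\sqrt{2\log\kappa_n\,\log\log\ell}-O_n(1).\qquad∎$$

Since $\log\kappa_n/\log(n+1)\to1$, the constants in Theorems 4.1 and 4.2 agree asymptotically as $n$ grows. For $4\le n\le13$, our results give only the lower bound $R_n(\ell)\ge R_3(\ell)$ and the upper bound of Theorem 4.1.

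**Question 4.7.** What is the least $n$ for which $R_n(\ell)/\log\log\ell$ is unbounded? By Theorems 3.1 and 4.2, it is at least $4$ and at most $14$.

## References

[1] K. Diba and G. Buzsáki, Forward and reverse hippocampal place-cell sequences during ripples, *Nature Neuroscience* 10 (2007), 1241–1242.

[2] Z. J. Roth, *Analysis of neuronal sequences using pairwise biases*, Ph.D. thesis, University of Nebraska, 2015. arXiv:1603.02916.

[3] M. Rigo and P. Salimov, Another generalization of abelian equivalence: binomial complexity of infinite words, *Theoretical Computer Science* 601 (2015), 47–57.

[4] M. Lejeune, M. Rigo and M. Rosenfeld, On the binomial equivalence classes of finite words, *International Journal of Algebra and Computation* 30 (2020). arXiv:2001.11732.
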